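# Which Player Needs Gradient Tracking in Decentralized Minimax Problems?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the role of gradient tracking in decentralized nonconvex-strongly-concave minimax optimization. To handle arbitrary local data, algorithms such as DM-HSGD give a tracker to both players. We ask which player needs one, and we answer for all stable, linear, time-invariant mixing schemes. Each scheme has a *gain matrix*, which is zero under tracking. Small constant stepsizes guarantee a small long-run gradient on every instance if and only if the maximizer's gain is symmetric positive semidefinite and the minimizer's gain is symmetric negative semidefinite. Otherwise one fixed instance diverges exponentially at all small stepsizes. In DM-HSGD, the maximizer can therefore drop its tracker exactly when the mixing matrix is symmetric positive semidefinite, while on a sparse network the minimizer cannot. Tracking only the maximizer can even cause divergence on a problem where tracking nobody succeeds. The criterion also yields an algorithm for undirected networks that has no tracker, stores only two iterates, and attains $O(\kappa^3\epsilon^{-3})$ stochastic gradient complexity with linear speedup on arbitrary data.

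## 1 Introduction

Robust learning and policy evaluation lead to games in which one variable minimizes an objective and another maximizes it. When the data are spread over $n$ workers, the problem reads

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}} f(x,y)=\frac1n\sum_{i=1}^n f_i(x,y),\qquad f_i(x,y)=\mathbb E F_i(x,y;\xi^{(i)}).\tag{1}$$

Each $f_i$ is smooth, possibly nonconvex in $x$, and strongly concave in $y$. The workers talk only to their neighbors and seek a stationary point of $\Phi(x)=\max_y f(x,y)$.

Xian, Huang, Zhang and Huang [1] solve (1) with DM-HSGD, which combines the STORM estimator [2] with gradient tracking. They put no bound on the differences between the $f_i$, require a lower bound only for $\Phi$, and allow a nonsymmetric mixing matrix $W$. Their Example 2 shows that untracked workers disagree by an amount proportional to the stepsize, and they conclude that their method needs tracking.

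That example has one variable, whereas (1) has two players. The minimizer's stepsize is about $\kappa^2$ times smaller, where $\kappa$ is the condition number, so its tracker looks like the dispensable one. We show that for long-run stability the opposite holds. Our contributions are the following.

1. We give a necessary and sufficient condition for a pair of mixing schemes to work on all instances at small constant stepsizes (Theorems 1 and 2). The condition is a sign and symmetry requirement on one matrix per player.
2. We show that partial tracking can be harmful. If each local problem has a value function bounded below, suitable untracked descent ascent is stable. Giving a tracker to the maximizer alone can make it diverge (Theorem 3).
3. We design a single-loop algorithm without trackers for undirected networks. It sends one vector per iteration, and its leading stochastic first-order oracle (SFO) complexity does not depend on the network (Corollary 1).

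Section 2 reviews earlier work. Section 3 defines the schemes and the algorithm, Section 4 states the results, and Section 5 concludes. All proofs are in Appendix A.

Table 1: Decentralized stochastic minimax algorithms, for small $\epsilon$. Here $1-\lambda$ is the spectral gap.

| Name | SFO | Local data | Tracked players | Vectors sent per iteration | Reference |
|---|---|---|---|---|---|
| DPOSG | $O(\epsilon^{-12})$ | identical | none | several | [3] |
| DM-HSGD | $O(\kappa^3(1-\lambda)^{-2}\epsilon^{-3})$ | arbitrary | both | 2 | [1] |
| DREAM | $O(\kappa^3\epsilon^{-3})$ | arbitrary | both | several | [4] |
| Algorithm 1 | $O(\kappa^3\epsilon^{-3})$ | arbitrary | none | 1 | This paper |

## 2 Related Works

### 2.1 Centralized Minimax Optimization

Stochastic descent ascent with two stepsizes needs $O(\kappa^3\epsilon^{-4})$ samples [5], and SREDA [6] lowers this to $O(\kappa^3\epsilon^{-3})$. The dependence on $\kappa$ has recently been revisited through new algorithms [7] and lower bounds [8]. We do not try to optimize it. We use a potential of the form $\Phi+(\Phi-f)$, following [9] and [4].

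### 2.2 Decentralized Minimax Optimization

After DM-HSGD, DREAM [4] and DGDA-VR [10] reduced the number of communication rounds, again tracking both players. DAMA [11] treats several corrections in one framework, with a correction for each player. Analyses of uncorrected methods assume identical data [3] or bounded heterogeneity [12]. To our knowledge, no earlier result determines when a correction can be omitted without such assumptions.

The closest ideas come from minimization. Decentralized gradient descent is gradient descent on a penalized objective, which gives convergence when the local objectives are convex and bounded below [13] or coercive [14]. Our effective objective extends this observation to two players, to gains of either sign, and to schemes with memory. Viewing decentralized methods as linear systems follows [15].

Algorithm 1 borrows from three sources. Quasi-global momentum [16] reads momentum off successive iterates. GT-STORM [17] gossips the STORM estimator itself. The recursion of $D^2$ [18] has the form of our $y$-update with $\beta=0$. What we add is the sign criterion and the different treatment of the two players that it requires.

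## 3 Proposed New Algorithm

### 3.1 Preliminaries

Write $z=(x,y)$. The matrix $Z_t=(X_t,Y_t)$ has the iterate $z_t^{(i)}$ of worker $i$ as its $i$-th row. A bar denotes the mean of the rows, and $\mathbf 1z$ has all rows equal to $z$. We start from $Z_0=\mathbf 1z_0$.

For such matrices we use the inner product $\langle Z,Z'\rangle=\frac1n\sum_i\langle z^{(i)},z'^{(i)}\rangle$ and its norm. The gradient of $\mathbf f(Z)=\frac1n\sum_i f_i(z^{(i)})$ then has rows $\nabla f_i(z^{(i)})$. Let $J=\mathbf 1\mathbf 1^T/n$ and $\Pi=I-J$. Operator norms are written $\|\cdot\|_2$. **The relations $A\succeq0$ and $A\preceq0$ include the requirement that $A$ is symmetric.**

The STORM estimator $D_t=(D^x_t,D^y_t)$ starts from a batch of $b_0$ gradients per worker. For $t\ge1$ its rows are

$$d_t^{(i)}=\nabla F_i(z_t^{(i)};\xi_t^{(i)})+(1-\beta)\big(d_{t-1}^{(i)}-\nabla F_i(z_{t-1}^{(i)};\xi_t^{(i)})\big).\tag{2}$$

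We set $D_t=0$ for $t<0$. Let $(P_t,U_t)$ stand for $(X_t,-\eta_xD^x_t)$ or $(Y_t,\eta_yD^y_t)$.

**Definition 1.** A *mixing scheme* is a sequence of real $n\times n$ matrices $K_k=\Pi K_k\Pi$, $k\ge1$, with $\sum_k k\|K_k\|_2<\infty$. A player uses the scheme if

$$P_t=P_0+J\sum_{\tau<t}U_\tau+\sum_{k=1}^tK_kU_{t-k}.\tag{3}$$

The *gain* of the scheme is $\Gamma=\sum_kK_k$.

Thus the mean follows the mean direction, and a constant direction $U$ creates the limiting disagreement $\Gamma U$. Two examples matter here, and Lemma 4 computes their gains.

- **Tracking**, as in DM-HSGD, is $V_t=W(V_{t-1}+U_t-U_{t-1})$ and $P_{t+1}=W(P_t+V_t)$, with $V_{-1}=0$. Its gain is $0$.
- **Gossip with weight $c$** is $P_{t+1}=W(P_t+cU_t)+(1-c)U_t$. Its gain is
$$\Gamma(c)=(I-W)^\dagger-c\Pi.\tag{4}$$

Deleting a tracker from DM-HSGD gives $c=1$, which we call *plain gossip*. The choice $c=0$ is the update of [13].

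### 3.2 Hybrid Stochastic Gradient Descent Ascent without Trackers

On a single machine, the previous STORM estimator can be recovered from the last two iterates. Algorithm 1 writes STORM in this form and then gossips, with weight $1$ for the maximizer and weight $1/(1-\lambda)$ for the minimizer.

---

**Algorithm 1**

**Input:** $W\succeq0$, $\lambda=\|W-J\|_2$, $c=1/(1-\lambda)$, $z_{-1}^{(i)}=z_0^{(i)}=z_0$

**Parameter:** $\eta_x,\eta_y,\beta,b_0,T$

**Output:** $\bar x_t$ for a uniformly random $t\in\{0,\dots,T-1\}$

For $t=0,\dots,T-1$, worker $i$ does the following.

1. If $t=0$, let $q^{(i)}$ be the mean of $b_0$ stochastic gradients at $z_0$. Otherwise let $q^{(i)}=\nabla F_i(z_t^{(i)};\xi_t^{(i)})-(1-\beta)\nabla F_i(z_{t-1}^{(i)};\xi_t^{(i)})$.
2. Set $m_x^{(i)}=x_t^{(i)}+(1-\beta)(x_t^{(i)}-x_{t-1}^{(i)})-c\eta_xq_x^{(i)}$.
3. Set $m_y^{(i)}=y_t^{(i)}+(1-\beta)(y_t^{(i)}-y_{t-1}^{(i)})+\eta_yq_y^{(i)}$, and send $m^{(i)}$ to the neighbors.
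4. Set $x_{t+1}^{(i)}=\sum_jw_{ij}m_x^{(j)}+(c-1)\eta_xq_x^{(i)}$ and $y_{t+1}^{(i)}=\sum_jw_{ij}m_y^{(j)}$.

---

A worker keeps only two iterates between rounds, whereas DM-HSGD also keeps an estimator and a tracker. Every connected undirected graph supports a suitable $W$, for example lazy Metropolis weights.

### 3.3 Discussions on the Sign of the Gain

Given the gains $\Gamma_x,\Gamma_y$ of the two players, define

$$S(D^x,D^y)=(-\eta_x\Gamma_xD^x,\ \eta_y\Gamma_yD^y),\qquad s=\|S\|_2 .$$

If the mean iterate were frozen at $z$, the workers would settle at the solution of $Z=\mathbf 1z+Sg$, where $g=\nabla\mathbf f(Z)$. Moving $z$ changes $\mathbf f(Z)$ by $\langle\bar g,dz\rangle+\langle g,S\,dg\rangle$. For symmetric $S$ the last term is an exact differential. Hence $\bar g$ is the gradient of the *effective objective*

$$f_S(z)=\mathbf f(Z)-\tfrac12\langle g,Sg\rangle.\tag{5}$$

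This function is close to $f(z)+\frac12\langle g,Sg\rangle$. When $S\succeq0$, disagreement raises the value of the game, so the minimizer keeps it under control. A negative direction of $S$ rewards the minimizer for increasing disagreement. For nonsymmetric $S$ there need not be any effective objective.

**Example 1.** Let $x$ be tracked, let $\Gamma_y\succeq0$ be nonzero, and let $a$ be its top eigenvector with $\max_i|a_i|=1$. Take $f_i=\psi(x)+a_ixy-y^2/2$, so that $\Phi=\psi$. The workers settle at $Y=\mathbf 1y+\frac{s}{1+s}ax$. This gives $f_S=f+\nu x^2/2$ with $\nu=s\|a\|^2/(1+s)$.

For $\psi=\nu(x-x^*)^2/2$, the only stationary point of $f_S$ has $x=x^*/2$. There $|\Phi'|^2=\frac\nu2(\Phi(0)-\min\Phi)$. So an error proportional to $s$ times the initial gap can remain even with the correct sign.

**Example 2.** Plain gossip with the two-worker matrix of [1, Example 2] has gain $\frac12\Pi$. Now take a directed cycle on $n\ge3$ workers, with weight $\frac23$ on oneself and $\frac13$ on the predecessor. The gain has eigenvalues $(2+u)/(1-u)$, where $u\neq1$ runs over the $n$-th roots of unity, so its symmetric part is again $\frac12\Pi$. By Corollary 2, the maximizer can drop its tracker on the first network but not on the second.

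## 4 Convergence Analysis

We use the assumptions of [1] with $y$ unconstrained, which is the case that its proof covers (see [4]).

**Assumption 1** (Lipschitz gradient). Each $\nabla F_i(\cdot;\xi)$ is $L$-Lipschitz.

**Assumption 2** (Bounded variance). Samples are independent, and $\nabla F_i(z;\xi)$ has mean $\nabla f_i(z)$ and variance at most $\sigma^2$.

**Assumption 3** (Lower bound). $\Phi^*=\inf\Phi>-\infty$.

**Assumption 4** (Spectral gap). $W$ is doubly stochastic and $\lambda=\|W-J\|_2<1$.

**Assumption 5** (Strong concavity). Each $f_i$ is $\mu$-strongly concave in $y$. We write $\kappa=L/\mu$.

Let $R_k=\sum_{j>k}K_j$ denote the tails of a scheme. Fix $M\ge1$ with $M\ge\sum_{k\ge0}\max\{\|R^x_k\|_2,\|R^y_k\|_2\}$. Our parameter conditions are

$$\eta_y\le\frac1{16LM\max\{\kappa,\sqrt n\}},\qquad 0<\eta_x\le\frac{\eta_y}{144\kappa^2},\qquad\beta=\frac{256L^2\eta_y^2}{n}.\tag{6}$$

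Put $\Delta=(\Phi(x_0)-\Phi^*)+(\Phi(x_0)-f(z_0))$, $G_0=\|\nabla\mathbf f(Z_0)\|$, and

$$\Delta_T=\Delta+\eta_yM^2G_0^2+\frac{\sigma^2}{L^2\eta_yb_0}+\frac{L^2\eta_y^3\sigma^2T}{n^2}.$$

The letter $C$ denotes absolute constants.

**Theorem 1.** *Suppose that Assumptions 1 to 5 and (6) hold, and that*

$$\Gamma_x\preceq0\preceq\Gamma_y.\tag{7}$$

*Then for every $T\ge1$,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(\bar x_t)\|^2\le C\Delta_T\Big(\frac1{\eta_xT}+\kappa^2L^2s\Big).$$

*If $\sigma=0$, then also $\limsup_t\|\nabla\Phi(\bar x_t)\|^2\le C\kappa^2L^2s\,(\Delta+\eta_yM^2G_0^2)$.*

**Corollary 1.** *Let $W\succeq0$ and $\sigma,\Delta>0$. Run Algorithm 1 with $\beta$ as in (6) and*

$$\eta_y=\frac{n\epsilon}{\kappa L\sigma},\quad\eta_x=\frac{\eta_y}{144\kappa^2},\quad b_0=\Big\lceil\frac{\sigma^2}{L^2\eta_y\Delta}\Big\rceil,\quad T=\Big\lceil\frac{\Delta}{\eta_x\epsilon^2}\Big\rceil.$$

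*For all sufficiently small $\epsilon$, the output has expected squared gradient at most $C\epsilon^2$. Each worker uses at most $C\kappa^3L\Delta\sigma/(n\epsilon^3)$ stochastic gradients, so the speedup is linear. The network affects only how small $\epsilon$ must be.*

The next theorem shows that no part of (7) can be relaxed.

**Theorem 2.** *Fix two mixing schemes that violate (7). There are a noiseless instance satisfying Assumptions 1, 2, 3 and 5 with $d_1+d_2\le5$, a starting point, and constants $\eta_0,c_1>0$ such that*

$$\|\nabla\Phi(\bar x_t)\|\ge c_1\eta_x^2\exp(c_1\eta_x^2t)-1\qquad\text{for all }t\text{ and all }0<\eta_x\le\eta_y\le\eta_0 .$$

*The condition number of the instance can be taken arbitrarily close to $1$.*

Call a pair of schemes *safe* if, for every noiseless instance and starting point, $\limsup_t\|\nabla\Phi(\bar x_t)\|$ tends to $0$ as $\eta_y\to0$, uniformly over $0<\eta_x\le\eta_y/(144\kappa^2)$.

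**Corollary 2.** *A pair of schemes is safe if and only if (7) holds. For DM-HSGD this gives the following classification.*

| Tracker removed | Safe if and only if |
|---|---|
| maximizer's | $W-J\succeq0$ |
| minimizer's | $W-J\preceq0$ |
| both | $W=J$ |

*The second condition forces at least $n/2$ nonzero entries in each row of $W$. If each player may choose its own gossip weight $c$, a safe pair of weights exists if and only if $W$ is symmetric.*

The distinction is also visible at a finite horizon. Take $\eta_y=T^{-1/3}$, $\eta_x=\eta_y/(144\kappa^2)$ and $b_0=\lceil T^{1/3}\rceil$, which is the scaling in [1, Theorem 2]. The averaged squared gradient is then $O(T^{-2/3})$ if both gains vanish, and $O(T^{-1/3})$ under (7). If (7) fails, it is $\exp(\Omega(T^{1/3}))$ on the instance of Theorem 2.

Finally, suppose that every local value function $\Phi_i=\max_yf_i(\cdot,y)$ is bounded below. This is the minimax analogue of having nonnegative local losses.

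**Theorem 3.** *Let $n\ge2$ and $\sigma=0$, let Assumptions 1 to 5 and (6) hold, and let $W$ be symmetric positive definite. Denote the smallest and largest eigenvalues of $\Gamma(1)$ on $\mathbf 1^\perp$ by $\gamma_-$ and $\gamma_+$.*

*(a) Suppose that every $\Phi_i$ is bounded below and $\eta_x\le\gamma_-\eta_y/(144\kappa^2\gamma_+)$. If both players use plain gossip, then $\limsup_t\|\nabla\Phi(\bar x_t)\|^2=O(\eta_y)$.*

*(b) There is a quadratic instance with all $\Phi_i\ge0$ for which tracking only the maximizer fails. If $y$ is tracked and $x$ uses plain gossip, then for all sufficiently small stepsizes, $\limsup_t\|\nabla\Phi(\bar x_t)\|=\infty$ from almost every starting point.*

## 5 Conclusion

Whether a player can do without tracking is decided by the sign and symmetry of its gain. On undirected networks both trackers can be replaced by suitable gossip weights, and the memory that STORM already uses preserves the $\epsilon^{-3}$ rate with linear speedup. With nonsymmetric mixing, no choice of gossip weights is safe.

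Our counterexamples use a direction in which $\Phi$ is flat, and the growth in Theorem 2 takes on the order of $\eta_x^{-2}$ iterations. They therefore do not exclude guarantees for coercive $\Phi$, or for stepsizes of order $T^{-1/2}$. Constraints on $y$ and time-varying networks remain open.

## References

[1] W. Xian, F. Huang, Y. Zhang, H. Huang. A faster decentralized algorithm for nonconvex minimax problems. NeurIPS, 2021.

[2] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.

[3] M. Liu et al. A decentralized parallel algorithm for training generative adversarial nets. NeurIPS, 2020.

[4] L. Chen, H. Ye, L. Luo. An efficient stochastic algorithm for decentralized nonconvex-strongly-concave minimax optimization. AISTATS, 2024.

[5] T. Lin, C. Jin, M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020.

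[6] L. Luo, H. Ye, Z. Huang, T. Zhang. Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems. NeurIPS, 2020.

[7] H. Zhang, M. Zhang, Z. Xu, Y. Dai. Single-loop stochastic projected damped extragradient methods for nonconvex–(strongly) concave minimax optimization. arXiv:2609.21747.

[8] S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.

[9] J. Yang, N. Kiyavash, N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. NeurIPS, 2020.

[10] X. Zhang, G. Mancino-Ball, N. S. Aybat, Y. Xu. Jointly improving the sample and communication complexities in decentralized stochastic minimax optimization. arXiv:2307.09421.

[11] H. Cai, S. A. Alghunaim, A. H. Sayed. DAMA: A unified accelerated approach for decentralized nonconvex minimax optimization, Part I. arXiv:2512.13920.

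[12] A. Beznosikov et al. Decentralized local stochastic extra-gradient for variational inequalities. NeurIPS, 2022.

[13] K. Yuan, Q. Ling, W. Yin. On the convergence of decentralized gradient descent. SIAM J. Optim., 2016.

[14] J. Zeng, W. Yin. On nonconvex decentralized gradient descent. IEEE Trans. Signal Process., 2018.

[15] A. Sundararajan, B. Van Scoy, L. Lessard. Analysis and design of first-order distributed optimization algorithms over time-varying graphs. arXiv:1907.05448.

[16] T. Lin, S. P. Karimireddy, S. U. Stich, M. Jaggi. Quasi-global momentum: Accelerating decentralized deep learning on heterogeneous data. ICML, 2021.

[17] X. Zhang, J. Liu, Z. Zhu, E. S. Bentley. GT-STORM: Taming sample, communication, and memory complexities in decentralized non-convex learning. arXiv:2105.01231.

[18] H. Tang, X. Lian, M. Yan, C. Zhang, J. Liu. $D^2$: Decentralized training over decentralized data. ICML, 2018.

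# A Proof of Convergence Analysis

## A.1 Basic Lemmas

The first lemma is standard. See [5, Lemma 4.3] and [1, Lemma 4] for the smoothness claim. The two inequalities follow from strong concavity.

**Lemma 1.** *Let $h$ be $\ell$-smooth and $\nu$-strongly concave in $y$. Put $\kappa_h=\ell/\nu$ and $\Phi_h=\max_yh(\cdot,y)$, with maximizer $y^*(x)$. Then $\Phi_h$ is $2\kappa_h\ell$-smooth, and*

$$\|\nabla\Phi_h(x)-\nabla_xh(z)\|\le\kappa_h\|\nabla_yh(z)\|,\qquad\frac\nu2\|y-y^*(x)\|^2\le\Phi_h(x)-h(z)\le\frac{\|\nabla_yh(z)\|^2}{2\nu}.$$

**Lemma 2.** *In the same setting, let $\eta_y\le1/(2\ell)$ and $\eta_x\le\eta_y/(9\kappa_h^2)$. Let $(v,u)=\nabla h(z)+e$ and $z^+=(x-\eta_xv,\ y+\eta_yu)$. Then $\Psi=2\Phi_h-h$ satisfies*

$$\Psi(z^+)\le\Psi(z)-\frac{\eta_x}4\|\nabla\Phi_h(x)\|^2-\frac{\|z^+-z\|^2}{4\eta_y}+\eta_y\|e\|^2.$$

*Proof.* Put $p=2\nabla\Phi_h(x)-\nabla_xh(z)$ and $q=\nabla_yh(z)$. We have $(2\kappa_h\ell+\ell/2)\eta_x\le\frac14$ and $\ell\eta_y/2\le\frac14$. Smoothness therefore gives

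$$\Psi(z^+)\le\Psi(z)-\eta_x\langle p,v\rangle-\eta_y\langle q,u\rangle+\tfrac{\eta_x}4\|v\|^2+\tfrac{\eta_y}4\|u\|^2.$$

Expand both inner products by $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$. By Lemma 1,

$$\|p\|^2\ge\tfrac12\|\nabla\Phi_h\|^2-\kappa_h^2\|q\|^2,\qquad\|p-v\|^2\le8\kappa_h^2\|q\|^2+2\|e^x\|^2.$$

The total coefficient of $\|q\|^2$ is $\frac92\kappa_h^2\eta_x-\frac12\eta_y\le0$. Finally, $\eta_x\|v\|^2+\eta_y\|u\|^2\ge\|z^+-z\|^2/\eta_y$. ∎

For a sequence $A_t$, write $[A]=(\sum_{t=0}^{T-1}\mathbb E\|A_t\|^2)^{1/2}$. Let $E_t=D_t-\nabla\mathbf f(Z_t)$, $\dot D_t=D_t-D_{t-1}$ and $\dot Z_t=Z_t-Z_{t-1}$, with $\dot Z_0=0$. Put $\Omega^2=\sigma^2/(\beta b_0)+2\beta\sigma^2T$. The next lemma contains the usual STORM estimate [1, 2].

**Lemma 3.** *Let $0<\beta\le1$ and $N=\Omega+\sqrt{2/\beta}\,L[\dot Z]$. Then*

$$[E]\le N,\qquad[\bar E]\le N/\sqrt n,\qquad[\dot D]\le G_0+3\sqrt\beta\,\Omega+3L[\dot Z].$$

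*Proof.* Let $\mathcal N_t(Z)=\nabla\mathbf F(Z;\xi_t)-\nabla\mathbf f(Z)$ be the stacked sampling noise. By (2),

$$E_t=(1-\beta)E_{t-1}+\beta\mathcal N_t(Z_t)+(1-\beta)\big(\mathcal N_t(Z_t)-\mathcal N_t(Z_{t-1})\big).$$

Given the past, the rows of the added noise are centered and independent. Hence

$$\mathbb E\|E_t\|^2\le(1-\beta)\mathbb E\|E_{t-1}\|^2+2\beta^2\sigma^2+2L^2\mathbb E\|\dot Z_t\|^2,\qquad\mathbb E\|E_0\|^2\le\sigma^2/b_0.$$

The quantity $n\mathbb E\|\bar E_t\|^2$ satisfies the same two inequalities. Summation proves the first two bounds.

For $t\ge1$ we have

$$\dot D_t=\nabla\mathbf F(Z_t;\xi_t)-\nabla\mathbf F(Z_{t-1};\xi_t)+\beta\mathcal N_t(Z_{t-1})-\beta E_{t-1}.$$

Thus $[\dot D]\le G_0+\sigma/\sqrt{b_0}+L[\dot Z]+\beta\sigma\sqrt T+\beta N$, which implies the third bound. ∎

## A.2 Important Conclusions

**Lemma 4.** *Tracking and gossip with weight $c$ are mixing schemes, with gains $0$ and $\Gamma(c)$. For $0<\beta\le1$, Algorithm 1 uses mixing schemes with gains $\Gamma_x=\beta\Gamma(\frac1{1-\lambda})$ and $\Gamma_y=\beta\Gamma(1)$. These satisfy (7) and have norm at most $\beta/(1-\lambda)$. For Algorithm 1 one may take $M=C(1-\lambda)^{-4}$, independently of $\beta$.*

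*Proof.* For the first two schemes, double stochasticity gives $\bar p_{t+1}=\bar p_t+\bar u_t$. Put $A=I-c(I-W)$. On $\mathbf 1^\perp$, where $\|W\|_2=\lambda$, the generating functions $\sum_kK_k\zeta^k$ are respectively

$$\zeta(1-\zeta)W^2(I-\zeta W)^{-2}\qquad\text{and}\qquad\zeta(I-\zeta W)^{-1}A.$$

Their coefficients decay geometrically, and setting $\zeta=1$ gives the gains.

In Algorithm 1, put $b=1-\beta$. By (2), $q^{(i)}=d_t^{(i)}-bd_{t-1}^{(i)}$. So each player, with its own $c$, follows

$$P_{t+1}=W\big((1+b)P_t-bP_{t-1}\big)+A(U_t-bU_{t-1}).$$

Induction gives $\bar p_{t+1}=\bar p_t+\bar u_t$. The generating function on $\mathbf 1^\perp$ is

$$\zeta(1-b\zeta)\big(I-(1+b)\zeta W+b\zeta^2W\big)^{-1}A.$$

For an eigenvalue $w\in[0,\lambda]$, consider the polynomial $r^2-(1+b)wr+bw$. Nonreal roots have modulus $\sqrt{bw}$. Real roots are nonnegative, and they are at most $w$, because the vertex is at most $w$ and the value at $w$ is $bw(1-w)\ge0$.

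The $k$-th coefficient of the inverse therefore has norm at most $(k+1)\lambda^{k/2}$. Together with $\|A\|_2\le1/(1-\lambda)$, this gives

$$\sum_k\|R_k\|_2\le\sum_kk\|K_k\|_2\le C(1-\lambda)^{-4}.$$

At $\zeta=1$ the eigenvalues are $\beta(\frac1{1-w}-c)$, which gives the signs and norms of the gains. ∎

**Lemma 5.** *Let $S$ be symmetric with $\kappa Ls\le1/16$. For each $z$, the equation $Z=\mathbf 1z+S\nabla\mathbf f(Z)$ has a unique solution $Z(z)$. Let $g=\nabla\mathbf f(Z(z))$, and define $f_S$ by (5).*

*(i) We have $\nabla f_S(z)=\bar g$. The function $f_S$ is $2L$-smooth and $\mu/2$-strongly concave in $y$.*

*(ii) We have $|f_S(z)-f(z)-\frac12\langle g,Sg\rangle|\le\frac L2\|Sg\|^2$ and $|f_S(z)-f(z)|\le s\|\nabla\mathbf f(\mathbf 1z)\|^2$.*

*(iii) Let $\Phi_S=\max_yf_S(\cdot,y)$, and evaluate $g$ at the maximizing $y$. Then*

$$\Phi_S(x)-\Phi(x)\ge\tfrac12\langle g,Sg\rangle-\kappa L\|Sg\|^2,\qquad\|\nabla\Phi_S(x)-\nabla\Phi(x)\|\le2\kappa L\|Sg\|.$$

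*Proof.* The right side of the equation is an $Ls$-contraction in $Z$. So $Z(z)$ exists, is unique, and is $2$-Lipschitz.

(i) Take two points $z,z'$, and put $\hat g=(g+g')/2$. Smoothness gives

$$\mathbf f(Z')-\mathbf f(Z)=\langle\hat g,Z'-Z\rangle+O(\|z'-z\|^2).$$

Symmetry gives $\frac12\langle g',Sg'\rangle-\frac12\langle g,Sg\rangle=\langle\hat g,S(g'-g)\rangle$. Subtracting,

$$f_S(z')-f_S(z)=\langle\hat g,\mathbf 1(z'-z)\rangle+O(\|z'-z\|^2).$$

Thus $\nabla f_S=\bar g$, which is $2L$-Lipschitz.

If $z'-z=(0,v)$, then $Z'$ lies within $2Ls\|v\|$ of $Z+\mathbf 1(0,v)$. By Assumption 5,

$$\langle g'-g,\mathbf 1(0,v)\rangle\le(-\mu+2L^2s)\|v\|^2\le-\tfrac\mu2\|v\|^2.$$

(ii) Expand $f(z)=\mathbf f(Z-Sg)$ around $Z$ to obtain the first inequality. The second follows from it and $\|g\|\le\frac{16}{15}\|\nabla\mathbf f(\mathbf 1z)\|$.

(iii) We have $\|\nabla f_S(z)-\nabla f(z)\|\le L\|Sg\|$. At the maximizer of $f_S$, this gives $\|\nabla_yf(z)\|\le L\|Sg\|$. Lemma 1 then yields

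$$\Phi(x)-f(z)\le\tfrac{\kappa L}2\|Sg\|^2,\qquad\|\nabla\Phi(x)-\nabla_xf(z)\|\le\kappa L\|Sg\|.$$

Combine these with (ii) and with $\nabla\Phi_S(x)=\nabla_xf_S(z)$. ∎

The next lemma needs no sign condition. Apart from the initial term $G_0$, the size of the local gradients does not appear in its bound, because their whole steady effect is absorbed into $f_S$.

**Lemma 6.** *Suppose that both gains are symmetric and that (6) holds. Let $\Psi=2\Phi_S-f_S$, so that $\Psi\ge\Phi_S$. For every $T\ge0$,*

$$\mathbb E\Psi(\bar z_T)-\Phi^*+\frac{\eta_x}4\sum_{t<T}\mathbb E\|\nabla\Phi_S(\bar x_t)\|^2\le C\Delta_T.$$

*Proof.* Write $\eta=\eta_y$, $\theta=L\eta M$ and $m^2=\sum_{t<T}\mathbb E\|\bar z_{t+1}-\bar z_t\|^2$. By (6), we have $Ls\le\theta\le1/(16\max\{\kappa,\sqrt n\})$ and $\beta\le1$. Define

$$\mathcal K_kD=(-\eta_xK_k^xD^x,\ \eta_yK_k^yD^y),\qquad\mathcal R_k=\sum_{j>k}\mathcal K_j.$$

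Then $\mathcal R_0=S$, $\sum_k\|\mathcal R_k\|_2\le\eta M$ and $\sum_k\|\mathcal K_k\|_2\le2\eta M$.

*Step 1: increments.* By (3), for $t\ge1$,

$$\dot Z_t=\mathbf 1(\bar z_t-\bar z_{t-1})+\sum_k\mathcal K_k\dot D_{t-k}.$$

Hence $L[\dot Z]\le Lm+2\theta[\dot D]$. Inserting this in Lemma 3 and using $\theta\le1/12$ gives, in turn,

$$[\dot D]\le2G_0+6\sqrt\beta\,\Omega+6Lm,\qquad L[\dot Z]\le2Lm+4\theta G_0+\sqrt\beta\,\Omega,$$

$$N\le3\Omega+(3Lm+6\theta G_0)/\sqrt\beta.$$

*Step 2: the error in the mean direction.* Summation by parts in (3) gives $\Pi Z_t=SD_t-\sum_{k=0}^t\mathcal R_k\dot D_{t-k}$. Equivalently,

$$Z_t=\mathbf 1\bar z_t+S\nabla\mathbf f(Z_t)+Q_t,\qquad Q_t=SE_t-\sum_{k=0}^t\mathcal R_k\dot D_{t-k}.$$

By contraction, $\|Z_t-Z(\bar z_t)\|\le2\|Q_t\|$. Therefore $e_t=\bar d_t-\nabla f_S(\bar z_t)$ satisfies $\|e_t\|\le\|\bar E_t\|+2L\|Q_t\|$. Step 1 and $\theta\le1/(12\sqrt n)$ give

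$$[e]\le\frac N{\sqrt n}+2\theta\big(N+[\dot D]\big)\le\frac{4.5\,\Omega}{\sqrt n}+\frac{4.5Lm+7\theta G_0}{\sqrt{n\beta}}+4\theta G_0.$$

Since $\sqrt{n\beta}=16L\eta$, the right side is at most $4.5\,\Omega/\sqrt n+9m/(32\eta)+MG_0$. Thus

$$\eta[e]^2\le\frac{61\eta\Omega^2}n+\frac{m^2}{4\eta}+3\eta M^2G_0^2.\tag{8}$$

*Step 3: the initial value.* Let $y^*$ maximize $f(x_0,\cdot)$. By Lemma 5(ii),

$$f_S(x_0,y)\le\Phi(x_0)-\tfrac\mu2\|y-y^*\|^2+3s\big(G_0^2+L^2\|y-y^*\|^2+L^2\|y^*-y_0\|^2\big).$$

As $3sL^2\le\mu/2$, we obtain $\Phi_S(x_0)\le\Phi(x_0)+3sG_0^2+(\Phi(x_0)-f(z_0))$. Also $f_S(z_0)\ge f(z_0)-sG_0^2$. Hence $\Psi(z_0)-\Phi^*\le3\Delta+7sG_0^2$.

*Step 4: descent.* Apply Lemma 2 to $h=f_S$, with $\ell=2L$ and $\kappa_h=4\kappa$, and sum over $t<T$. The term $-m^2/(4\eta)$ cancels the middle term of (8). By Step 3 and the choice of $\beta$, what remains is at most $C\Delta_T$. ∎

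## A.3 Proof for Main Theorems

**Proof of Theorem 1.** Condition (7) says that $S\succeq0$, so $\|Sg\|^2\le s\langle g,Sg\rangle$. Lemma 5(iii) gives $\Phi_S-\Phi\ge\frac14\langle g,Sg\rangle\ge0$, and then

$$\|\nabla\Phi_S(x)-\nabla\Phi(x)\|^2\le16\kappa^2L^2s\,(\Phi_S(x)-\Phi^*).\tag{9}$$

In particular $\Psi\ge\Phi_S\ge\Phi^*$. Lemma 6 now bounds $\eta_x\sum_{t<T}\mathbb E\|\nabla\Phi_S(\bar x_t)\|^2$ by $C\Delta_T$. Applied at horizon $t\le T$, it also bounds $\mathbb E\Phi_S(\bar x_t)-\Phi^*$ by $C\Delta_T$. Together with (9), these two bounds prove the first claim.

If $\sigma=0$, then $\Delta_T$ does not depend on $T$. So $\nabla\Phi_S(\bar x_t)\to0$, and (9) proves the second claim. ∎

**Proof of Corollary 1.** Lemma 4 gives (7) and a value of $M$ that does not depend on $\epsilon$. For small $\epsilon$, condition (6) holds and $\Delta_T\le C\Delta$. Moreover $s\le\eta_y\beta/(1-\lambda)=O(\epsilon^3)$, so eventually $\kappa^2L^2s\Delta\le\epsilon^2$. Theorem 1 gives the accuracy. Each worker uses at most $b_0+2T$ gradients, and $b_0=O(1/\epsilon)$. ∎

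**Proof of Theorem 2.** Choose a player who violates (7). Let $K_k,R_k,\Gamma$ and $\eta$ be that player's scheme, tails, gain and stepsize. Set $\varsigma=1$ if it is the minimizer and $\varsigma=-1$ otherwise. Put $\alpha=\eta_x\le\eta$.

*Step 1: the instance.* For complex vectors write $\langle u,v\rangle=\frac1n\sum_ju_j^*v_j$, where $*$ is conjugation. The real matrix $-\varsigma\Gamma$ is not symmetric positive semidefinite. So there is $a\in\mathbb C^n$ for which $\varsigma\langle\Gamma a,a\rangle$ is either positive or nonreal. Replacing $a$ by $\Pi a$, we may assume $\sum_ja_j=0$. Choose $\omega\in\mathbb R$ such that

$$c_0=\varsigma\operatorname{Re}\big((1+\mathrm i\omega)\langle\Gamma a,a\rangle\big)>0.$$

Let $\varphi(\rho)=\rho^{1+\mathrm i\omega}$ for $\rho>0$. This is a logarithmic spiral, and it satisfies

$$\varphi^*\varphi'=(1+\mathrm i\omega)\rho,\qquad|\varphi'|=O(1),\qquad|\varphi''|=O(1/\rho).$$

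Let $\chi$ be a smooth compactly supported function on $\mathbb C\cong\mathbb R^2$ that equals $1$ on the unit disc. Define $\Theta(\rho,w)=w^*\varphi(\rho)\chi(w/\rho)$ for $\rho>0$, and $\Theta=0$ for $\rho\le0$. This function is smooth away from the origin and homogeneous of degree $2+\mathrm i\omega$. Its second derivatives are therefore bounded, and its gradient is globally Lipschitz and vanishes at the origin. Set

$$f_j=\tfrac12x_2^2+\varsigma\Big(\tfrac12|w|^2+\operatorname{Re}\big(a_j\Theta(x_1+x_2,w)\big)\Big).$$

The minimizer owns $x_1,x_2\in\mathbb R$, and the chosen player owns $w\in\mathbb C$. If $\varsigma=1$, add a term $-y^2/2$ with $y_0=0$. That coordinate never moves, and we omit it.

We have $\Phi=x_2^2/2$ when $\varsigma=-1$, and $\Phi=(x_2^2+|w|^2)/2$ when $\varsigma=1$. Scaling $a$ down keeps $c_0$ positive and makes $L$ and $\mu$ arbitrarily close to $1$. Start at $(x_1,x_2,w)=(1,0,0)$.

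Write $\rho=x_1+x_2$. In the region $|w|<\rho$, worker $j$ has direction $-\eta u^{(j)}$ for $w$, and gradient $(v^{(j)},\ x_2^{(j)}+v^{(j)})$ for $(x_1,x_2)$, where

$$u^{(j)}=w^{(j)}+a_j\varphi(\rho^{(j)}),\qquad v^{(j)}=\varsigma\operatorname{Re}\big(w^{(j)*}a_j\varphi'(\rho^{(j)})\big).$$

*Step 2: the iterates stay near a ray.* Put $r_t=\bar x_{1,t}$. We prove by induction on $t$ that, for all $\tau\le\tau'\le t$ and all $j$,

$$0<r_\tau\le2r_{\tau'},\qquad\|z_\tau^{(j)}-(r_\tau,0,0)\|\le r_\tau/4.\tag{10}$$

This holds at $t=0$. Below, implied constants depend on the instance and the schemes, but not on $t$ or the stepsizes.

Assume (10) up to time $t$. These iterates lie in the region $|w|<\rho$, and the local gradients at time $\tau$ are $O(r_\tau)$. By (3), the disagreement at times $\tau$ and $\tau+1$ is $O(\eta r_\tau)$ for each $\tau\le t$. The means satisfy

$$\bar w_{\tau+1}=(1-\eta)\bar w_\tau-\frac\eta n\sum_ja_j\big(\varphi(\rho_\tau^{(j)})-\varphi(\bar\rho_\tau)\big),$$

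$$\bar x_{2,\tau+1}=(1-\alpha)\bar x_{2,\tau}-\alpha\bar v_\tau,\qquad r_{\tau+1}=r_\tau-\alpha\bar v_\tau.\tag{11}$$

The first recursion shows that $\bar w_\tau$ and $\bar w_{\tau+1}$ are $O(\eta r_\tau)$. Hence $w_\tau^{(j)}$ and $v_\tau^{(j)}$ are $O(\eta r_\tau)$. Then (11) gives $\bar x_{2,\tau+1}=O(\eta r_\tau)$ and $r_{\tau+1}=(1+O(\eta^2))r_\tau$. Consequently,

$$z_\tau^{(j)}=(r_\tau,0,0)+O(\eta r_\tau)\qquad(\tau\le t+1).\tag{12}$$

For small $\eta$, this is the second part of (10) at time $t+1$.

*Step 3: the drift along the ray.* Let $k\le\tau\le t$. By (12) and the bound on the increments of $r$,

$$u_{\tau-k}=a\varphi(r_\tau)+O\big((\eta+k\eta^2)r_\tau\big).$$

Since $\sum_kk\|K_k\|_2<\infty$, equation (3) gives

$$\Pi w_\tau=-\eta(\Gamma-R_\tau)a\,\varphi(r_\tau)+O(\eta^2r_\tau).$$

Also $\varphi'(\rho_\tau^{(j)})=\varphi'(r_\tau)+O(\eta)$ and $\langle w_\tau,a\rangle=\langle\Pi w_\tau,a\rangle$. Therefore

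$$\bar v_\tau=\varsigma\operatorname{Re}\big(\langle\Pi w_\tau,a\rangle\varphi'(r_\tau)\big)+O(\eta^2r_\tau)=-\eta r_\tau\big(c_0+O(\|R_\tau\|_2)+O(\eta)\big).$$

As $R_\tau\to0$, there is a time $t_0$, independent of the stepsizes, such that $-\bar v_\tau\ge c_0\eta r_\tau/2$ for $t_0\le\tau\le t$ and small $\eta$. So $r$ increases after $t_0$. Before $t_0$ it changes only by a factor $1+O(t_0\eta^2)$. This proves the first part of (10) at time $t+1$ and closes the induction.

*Step 4: growth.* For $t\ge t_0$ we now have $r_t\ge\frac12(1+c_0\alpha\eta/2)^{t-t_0}$. For small $\eta$ we also have $|\bar x_{2,t_0}|\le1$. After $t_0$, every forcing term in the recursion (11) for $\bar x_2$ is positive, so

$$\bar x_{2,t+1}\ge c_0\alpha\eta r_t/2-1.$$

Since $\|\nabla\Phi(\bar x_t)\|\ge|\bar x_{2,t}|$ and $\alpha\eta\ge\eta_x^2$, the claim follows for a small enough $c_1$. For $t\le t_0$ its right side is negative. ∎

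**Proof of Corollary 2.** Without noise, $D_t=\nabla\mathbf f(Z_t)$ for every $\beta$. Since $s=O(\eta_y)$, Theorems 1 and 2 give the equivalence.

By (4), $\Gamma(c)$ is symmetric exactly when $W$ is. In that case its eigenvalues on $\mathbf 1^\perp$ are $1/(1-w)-c$, where $w$ runs over the eigenvalues of $W$ there. For $c=1$ they have the sign of $w$, which gives the table. The weights $c=1/(1-\lambda)$ for $x$ and $c=0$ for $y$ satisfy (7) for every symmetric $W$.

If $W-J\preceq0$, testing on $e_i$ and $e_i+e_j$ shows that all entries of $W$ are at most $2/n$. Each row sums to one, so it has at least $n/2$ nonzero entries. ∎

**Proof of Theorem 3(a).** Add a common constant to the $f_i$ so that $\Phi$ and all $\Phi_i$ are nonnegative. Take $Z$ and $g=(g^x,g^y)$ as in Lemma 5(iii), and put

$$A_x=\eta_x\langle g^x,\Gamma(1)g^x\rangle,\qquad A_y=\eta_y\langle g^y,\Gamma(1)g^y\rangle.$$

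Then $\langle g,Sg\rangle=A_y-A_x$ and $\|Sg\|^2\le s(A_x+A_y)$. At the maximizer we have $\bar g^y=0$, so $A_y\ge\eta_y\gamma_-\|g^y\|^2$.

Each $\Phi_i$ is nonnegative and $2\kappa L$-smooth, so $\|\nabla\Phi_i\|^2\le4\kappa L\Phi_i$. Applying Lemma 1 to each $f_i$ and averaging gives

$$\|g^x\|^2\le8\kappa L\,\mathbf f(Z)+6\kappa^2\|g^y\|^2.$$

By (5), $\mathbf f(Z)\le\Phi_S+A_y/2$. Put $\nu=8\kappa L\eta_x\gamma_+$, which is at most $1/288$. The stepsize conditions give

$$A_x\le\eta_x\gamma_+\|g^x\|^2\le\nu\Phi_S+A_y/6.$$

Lemma 5(iii) and $\Phi\ge0$ now yield

$$\Phi_S\ge\tfrac14A_y-\tfrac34A_x\ge\tfrac18A_y-\tfrac34\nu\Phi_S.$$

Hence $\Phi_S\ge0$, $A_y\le16\Phi_S$ and $A_x\le4\Phi_S$. It follows that $\|\nabla\Phi_S-\nabla\Phi\|^2\le80\kappa^2L^2s\,\Phi_S$.

By Lemma 6, $\nabla\Phi_S(\bar x_t)\to0$, and $\Phi_S(\bar x_t)$ is bounded uniformly in $t$ and in the stepsizes. Since $s=\eta_y\gamma_+$, the claim follows. ∎

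**Proof of Theorem 3(b).** Fix a nonzero real vector $a\perp\mathbf 1$. With $\rho=x_1+x_2$, let

$$f_i=\tfrac12x_2^2-\tfrac12(y-\rho)^2+a_i\rho(y-\rho).$$

Then $\Phi_i=(x_2^2+a_i^2\rho^2)/2\ge0$ and $\Phi=x_2^2/2$. Here $S\preceq0$, and $f_S$ and $\Phi_S$ are quadratic forms.

*Step 1: $\Phi_S$ is indefinite.* At $(x,y)=((-1,1),0)$ all local gradients agree. So $f_S=\frac12$ there, and $\Phi_S(-1,1)>0$.

At $x=(1,0)$, Lemma 5(ii) gives $f_S\le-\frac12(y-1)^2+\frac14\langle g,Sg\rangle$. The right side can vanish only if $y=1$ and $Sg=0$. In that case $Z=\mathbf 1z$ and the $x_1$-column of $g$ is $-a$, which contradicts $\Gamma(1)a\ne0$. Thus $\Phi_S(1,0)<0$.

By the Schur complement formula, $\det\nabla^2f_S=(\partial_y^2f_S)\det\nabla^2\Phi_S>0$.

*Step 2: the iterates grow.* For $\zeta\in[0,1]$, let $S(\zeta)=\sum_k\zeta^k\mathcal K_k$, so that $L\|S(\zeta)\|_2\le1/8$. Let $H(\zeta)$ be the $3\times3$ matrix that sends $z$ to the mean gradient at the solution of $Z=\mathbf 1z+S(\zeta)\nabla\mathbf f(Z)$. It is continuous in $\zeta$, and $H(1)=\nabla^2f_S$. Put

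$$B(\zeta)=(1-\zeta)I+\zeta\operatorname{diag}(\eta_x,\eta_x,-\eta_y)H(\zeta).$$

We have $\det B(0)=1$ and $\det B(1)<0$. So $B(\zeta_*)$ is singular for some $\zeta_*\in(0,1)$.

Suppose that $\sum_t\zeta_*^t\|Z_t\|<\infty$. Since $\nabla\mathbf f$ is linear, summing (3) with weights $\zeta_*^t$ gives $B(\zeta_*)\sum_t\zeta_*^t\bar z_t=z_0$. Hence the series diverges whenever $z_0$ lies outside the range of $B(\zeta_*)$, which is a proper subspace.

*Step 3: the gradient is unbounded.* Take such a $z_0$, and suppose that $\|\nabla\Phi(\bar x_t)\|=|\bar x_{2,t}|$ is bounded. The identity

$$\bar x_{1,t+1}-\bar x_{1,t}=\bar x_{2,t+1}-(1-\eta_x)\bar x_{2,t}$$

gives $\bar x_t=O(1+t)$. Let $m_t=\max_{\tau\le t}\|Z_\tau\|$. For $\tau\le t$ we have $\|\Pi Z_\tau\|\le2\eta_yMLm_t$ and

$$\bar y_{\tau+1}=(1-\eta_y)\bar y_\tau+\eta_y\big(\bar\rho_\tau+\langle a,\Pi\rho_\tau\rangle\big).$$

Therefore $m_t\le O(1+t)+C'\eta_ym_t$, where $C'$ depends only on the instance and $W$. For $\eta_y\le1/(2C')$ this gives $m_t=O(1+t)$, which contradicts Step 2. ∎
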